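# The Cost of Representing Independence over Clusters of Variables in Markovian Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal discovery over clusters seeks an object that records every conditional independence between clusters, yet is much smaller than the causal diagram. We determine how small such an object can be. Consider DAGs with $k$ clusters of $w$ variables each, whose cluster graph is acyclic and has degree at most $d$, where $3\le d\le k$. For $w\le 2^{k/13}$, the optimal worst-case length in bits is $\Theta(kd(w^2+\log(2k/d)))$ if $dw\le k$, and $\Theta(k^2w\log(2dw/k))$ otherwise. In the first regime, this is within a constant factor of the length of the entire diagram. In both, a sparse subgraph attains the optimum. Without a degree bound, the length remains $\Theta(k^2w\log 2w)$ up to $w=2^k/k^3$, and thereafter lies between $\Omega(2^k)$ and $O(2^k\log k)$. As a consequence, at degree three the $\alpha$C-DAGs of Anand et al. describe a vanishing fraction of the equivalence classes once $w$ exceeds a constant multiple of $\sqrt k$. Lastly, learning the class can require $2^{\Omega(k)}$ cluster-level tests, even when $d=w=3$ and the cluster graph is known.

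## 1 Introduction

Constraint-based causal discovery rests on a compact description of what data can reveal. The conditional independencies of a DAG are determined by its skeleton and unshielded colliders [15]. At bounded degree, the PC algorithm finds these with polynomially many tests [12].

When variables come in meaningful groups, one would like a similar description at the level of the groups. A cluster DAG, or C-DAG [2], records which clusters have edges into which others, but does not determine the independencies between them. Anand, Ribeiro, Tian, Hripcsak and Bareinboim [1] therefore add three annotations: independence arcs, separation marks and connection marks. The resulting $\alpha$C-DAG is meant to encode all cluster-level (in)dependencies, and their algorithm CLOC learns it up to equivalence. The bounds on the size of this object and on the number of tests do not depend on the size of the clusters.

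The annotations can lose information. Let $G'$ consist of an isolated variable $R_1$ and the three components

$$A_1\to Z_1\leftarrow B_1\ \text{ with }\ Z_1\to Q_1,\qquad A_2\to Z_2\to Q_2\to R_2,\qquad B_3\to Z_3\to Q_3\to R_3,$$

clustered by letter. Let $G$ be $G'$ with the extra edge $Q_1\to R_1$. In both graphs, $\langle\mathbf A,\mathbf Z,\mathbf B\rangle$ has a conditionally-connecting arc with the mark $\oplus_{\mathbf Q}$. All other arcs are marginally-connecting, and there are no separation marks. The two $\alpha$C-DAGs coincide, yet $\mathbf A\perp\!\!\!\perp\mathbf B\mid\mathbf R$ holds in $G'$ and fails in $G$.

A fourth kind of mark would repair this example. We ask what it costs to repair all examples, by any method. The cost depends on cluster size, and for large $k$ and $dw\le k$ it is of the same order as listing every edge between variables.

**Summary of Contributions**

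1. In Section 2, we show that every DAG with $n$ variables in $k$ clusters has a subgraph with at most $3kn$ edges and the same cluster-level d-separations (Theorem 1).

2. In Section 3.1, we prove that this subgraph is an optimal representation up to a constant factor, for equal cluster sizes $w\le2^{k/13}$ and every degree bound $d\ge3$ (Theorem 2). Without a degree bound, we extend this to $w\le 2^k/k^3$ (Theorem 3).

3. In Section 3.2, we prove an exponential lower bound on cluster-level tests for a family on which polynomially many variable-level tests suffice (Theorem 4).

### 1.1 Related work and Preliminaries

Parviainen and Kaski [9] showed that independencies between groups need not be those of any DAG over the groups. Wahl, Ninad and Runge [16] found non-local failures of group-level faithfulness. These are the closest negative results. They concern a particular representation, whereas our bounds apply to all representations. Yvernes et al. [17] show that three variables per cluster suffice for a calculus of what holds in *all* diagrams compatible with a cluster graph. For the separations of a *single* diagram, we find that cluster size matters until it is exponential in $k$. The test lower bounds of [5, 7, 18] are exponential in a degree or clique size, and so give no exponential bound at bounded degree.

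Several of our tools are borrowed. Preserving connectivity by a union of forests goes back to Nagamochi and Ibaraki [8]. Petruschka, Sapir and Tzalik [10] give optimal connectivity certificates for undirected graphs in which whole color classes fail. Their lower bounds isolate subgraphs by failing colors, as our gates do. Our construction for large clusters uses Shannon's contact trees [11], Lupanov's idea of splitting the Boolean cube into spheres [6], and the Varshamov–Tenengolts checksum [14]. The upper bounds that depend on $k$ alone follow from Studený's linear description of conditional independence [13]. Theorem 4 ends with a standard argument from query learning [3].

**Notation.** The $n$ variables are partitioned into clusters $\mathbf C_1,\dots,\mathbf C_k$. A set of clusters is identified with its union. The set $An(\mathbf X)$ consists of $\mathbf X$ and its ancestors. The C-DAG of $G$ has an edge $\mathbf C_i\to\mathbf C_j$, for $i\ne j$, when $G$ has an edge from $\mathbf C_i$ to $\mathbf C_j$. The partition is *admissible* if this graph is acyclic.

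For $k\ge4$ and $3\le d\le k$, fix a partition into $k$ clusters of size $w$. Let $\mathcal G(k,w,d)$ be the set of DAGs for which it is admissible and every cluster has at most $d$ neighbors in the C-DAG. Taking $d=k$ removes the degree bound. Logarithms are in base 2, and all implied constants are absolute. Proofs are in Appendix B.

## 2 Separation certificates: a sparse graphical object for (in)dependencies over clusters

### 2.1 What a representation must encode

A *query* is a triple $(\mathbf X,\mathbf Y\mid\mathbf S)$ of disjoint sets of clusters. Its answer in $G$ says whether $\mathbf S$ d-separates $\mathbf X$ and $\mathbf Y$ in $G$.

**Definition 1 (Equivalence and exact representation).** *Two DAGs with the same partition are* cluster Markov equivalent *if they answer all queries alike. An* exact representation *assigns to each DAG a bit string that determines all of its answers.*

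Let $N(k,w,d)$ be the number of equivalence classes in $\mathcal G(k,w,d)$. The optimal worst-case length of an exact representation is $\log N(k,w,d)$, up to one bit. We bound it from below by finding queries whose answers can be set independently.

**Definition 2 (Free queries).** *A set of queries is* free *on a family of DAGs if every assignment of answers to them occurs in the family. Let $F(k,w,d)$ be the largest size of a free set on $\mathcal G(k,w,d)$.*

Thus $F$ is a VC dimension, and $F\le\log N$.

### 2.2 Certificate definition and properties

**Definition 3 (Separation certificate).** *A* separation certificate *of $G$ is a spanning subgraph that is cluster Markov equivalent to $G$.*

A certificate is read by ordinary d-separation and needs no annotations. Algorithm 1 builds one by keeping three sets of edges.

---

**Algorithm 1:** Constructing a separation certificate

**Input:** DAG $G$, partition $\{\mathbf C_1,\dots,\mathbf C_k\}$
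**Output:** The spanning subgraph $H$ of kept edges

1. For each $j$ and each $v\in An(\mathbf C_j)\setminus\mathbf C_j$, keep the first edge of a shortest directed path from $v$ to $\mathbf C_j$.
2. For each variable $v$ and each cluster $\mathbf C_i$ containing a parent of $v$, choose one such parent $r_i(v)$ and keep $r_i(v)\to v$.
3. For each ordered pair $(i,j)$, including $i=j$, form an undirected multigraph $M_{ij}$ on $\mathbf C_i$. It has a link $\{u,r_i(v)\}$ for each edge $u\to v$ with $u\in\mathbf C_i$ and $v\in An(\mathbf C_j)$. Choose a spanning tree of each component, and keep the edges that produced its links.

---

**Theorem 1.** *[**Sparse certificates.**] For every DAG on $n$ variables and every partition into $k$ clusters, Algorithm 1 returns, in polynomial time, a separation certificate with at most $3kn$ edges and the same cluster graph. The partition need not be admissible or balanced.*

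The order $kn$ cannot be improved, even at degree three. Lemma 1 in Appendix B gives a matching example whenever $k/d<w\le2^{k/13}$.

## 3 Equivalence classes and learning

### 3.1 The number of cluster Markov equivalence classes

Our main result is that no encoding improves on certificates by more than a constant factor in the following range.

**Theorem 2.** *[**Optimal length.**] For $k\ge4$, $3\le d\le k$ and $1\le w\le2^{k/13}$,*

$$\log N(k,w,d)=\begin{cases}\Theta\big(kd\,(w^2+\log(2k/d))\big)&\text{if }dw\le k,\\[2pt] \Theta\big(k^2w\log(2dw/k)\big)&\text{if }dw>k.\end{cases}$$

*The upper bounds hold for every $w$ and are attained by encoding a separation certificate.*

The lower bound stores a table in the edges between clusters and retrieves each bit with one query. The difficulty is that a query acts on whole clusters. Conditioning on a densely wired cluster opens all its colliders, and the resulting paths mask individual edges. We avoid this by never conditioning on a cluster that receives stored edges. Instead, we choose which of its variables have a conditioned descendant. There are only $k$ clusters with which to make that choice, which is why the behavior changes at $dw=k$.

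**Corollary 1.** *For all large $k$, if $dw\le k$, then $\log N(k,w,d)=\Theta(\log|\mathcal G(k,w,d)|)$.*

In this regime, the cluster-level independencies hold a constant fraction of the information in the variable-level diagram.

**Example 1:** Let $d=3$. For $w=k$, both the diagram and its cluster-level class take $\Theta(k^3)$ bits. For $w=k^2$, the diagram takes $\Theta(k^5)$ bits, while the class takes $\Theta(k^4\log k)$. An $\alpha$C-DAG holds $O(k^2)$ bits in either case.

**Corollary 2.** *There is a constant $c$ such that the following holds for all large $k$ and all $w\ge c\sqrt k$. Under any fixed rule for reading separations from $\alpha$C-DAGs, at most a $2^{-k^2}$ fraction of the classes in $\mathcal G(k,w,3)$ are described exactly by an $\alpha$C-DAG of degree at most three.*

The displayed equivalence in [1, Theorem 1], and its proof, assert that an $\alpha$C-DAG reproduces the separations of each compatible DAG. The example in Section 1 contradicts this, and Corollary 2 shows that no change to the separation rules can restore it. We do not address the weaker reading, which concerns only separations shared by all compatible DAGs. The guarantee for CLOC assumes a distribution faithful to an $\alpha$C-DAG. Corollary 2 shows how many classes that assumption excludes.

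Without a degree bound, we can follow the growth in $w$ until it stops.

**Theorem 3.** *[**Saturation.**] For all $k\ge4$ and $w\ge1$,*

$$F(k,w,k)=\Theta\big(\min\{2^k,\ k^2w\log 2w\}\big).$$

*If $w\le2^k/k^3$, then $\log N(k,w,k)=\Theta(k^2w\log2w)$. For larger $w$, $\log N(k,w,k)$ is $\Omega(2^k)$ and $O(2^k\log k)$.*

### 3.2 A lower bound for constraint-based learning over clusters

Each test returns one bit, so a deterministic learner needs at least $\log N$ tests in the worst case. The number needed can be exponentially larger.

**Theorem 4.** *[**Cluster-level tests.**] For $k\ge4$, there is a family in $\mathcal G(k,3,3)$ whose members share one C-DAG, such that:*

1. *Any adaptive, possibly randomized, algorithm that uses only cluster-level queries and identifies the class of each member with probability at least $2/3$ makes at least $\frac23\,2^{\lfloor(k-1)/3\rfloor}-1$ queries in the worst case.*
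2. *PC identifies the class of every member with polynomially many variable-level tests.*

In the experiments of [1], CLOC uses far fewer tests than PC. If the goal is all cluster-level independencies, and faithfulness is assumed only for the variable-level DAG, Theorem 4 shows that the comparison can be reversed exponentially.

## 4 Conclusions

For balanced, admissible partitions in the ranges of Theorems 2 and 3, a sparse subgraph is an optimal record of the independencies between clusters, up to a constant factor. A substantially smaller object must either omit some independencies or restrict the underlying diagrams.

The results are worst-case statements about exact answers, and do not show that $\alpha$C-DAGs perform poorly on typical data. Theorem 4 concerns recovery of the independencies, not edge orientation. Three cases remain unsettled: the factor $\log k$ in $\log N(k,w,k)$ for $w>2^k/k^3$, the exact order under a degree bound for $w>2^{k/13}$, and the analogue of Theorem 4 for clusters of size two.

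## A Additional Background

An edge $u\to v$ *survives* the query $(\mathbf X,\mathbf Y\mid\mathbf S)$ if $u\notin\mathbf S$ and $v\in An(\mathbf X\cup\mathbf Y\cup\mathbf S)$.

**Fact 1** ([4, Theorem 4.1]). *In a DAG, $\mathbf X$ and $\mathbf Y$ are d-connected given $\mathbf S$ if and only if a path of surviving edges joins them, ignoring directions.*

**Fact 2** ([12, Chapter 3]). *Every DAG has a nonsingular Gaussian distribution whose conditional independencies are exactly its d-separations.*

**Fact 3** ([15]). *Markov equivalent DAGs have the same skeleton.*

We also use the standard bound

$$\sum_{i\le m}\binom Mi\le(eM/m)^m\qquad(1\le m\le M).\tag{1}$$

In all constructions, unused variables and clusters are left isolated. The same padding shows that $N(k,w,d)$ is nondecreasing in $w$.

## B Proofs

**Theorem 1.** *[**Sparse certificates.**]*

*Proof.* Steps 1 and 2 each keep at most $kn$ edges. Step 3 keeps at most $\sum_{i,j}|\mathbf C_i|=kn$. All steps take polynomial time, and Step 2 preserves the cluster graph.

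The edges kept for $\mathbf C_j$ in Step 1 decrease the distance to $\mathbf C_j$. Hence $An(\mathbf C_j)$ is the same in $H$ as in $G$, and an edge of $H$ survives a query in $H$ exactly when it does so in $G$. By Fact 1, it suffices to show that the ends of each surviving edge of $G$ are joined by surviving edges of $H$.

Let $u\to v$ survive, with $u\in\mathbf C_i$. Then $\mathbf C_i$ is not conditioned on, and $v\in An(\mathbf C_j)$ for some cluster $\mathbf C_j$ in the query. So every edge from $\mathbf C_i$ into $An(\mathbf C_j)$ survives.

The variables $u$ and $r_i(v)$ lie in one component of $M_{ij}$, so its chosen tree joins them. Each link $\{u',r_i(v')\}$ of this tree gives a path $u'\to v'\leftarrow r_i(v')$ in $H$. Both edges go from $\mathbf C_i$ into $An(\mathbf C_j)$, as does the kept edge $r_i(v)\to v$. Together they join $u$ to $v$. $\square$

Next we give the construction behind Theorem 2.

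**Lemma 1.** *Let $3\le d\le k$ and $2\le w\le2^{k/13}$. There is a family in $\mathcal G(k,w,d)$, with a common C-DAG, that has*

$$\Omega\big(kw\min\{k,dw\}\log(2+dw/k)\big)$$

*free queries. For some member, every separation certificate has $\Omega(kw\min\{k,dw\})$ edges.*

*Proof.* The hypotheses force $k\ge13$. Set

$$K=\lfloor k/13\rfloor,\quad \delta=\min\{d-2,K\},\quad q=\lfloor K/\delta\rfloor,$$
$$\tau=\min\{\lfloor w/2\rfloor,q\},\quad m=\lfloor\log w\rfloor,\quad L=\lfloor\log(w/\tau)\rfloor.$$

These are positive integers with $L\le m\le K$ and $\delta\tau\le\delta q\le K$. We store an arbitrary table

$$\pi(p,s,j,t)\in\{0,1\}^L,\qquad p\in[\delta q],\ s\in\{0,1\}^m,\ j\in[\delta],\ t\in[\tau].$$

*Construction.* A *wire* through a list of clusters is a directed path with one new variable in each cluster, in the listed order.

1. **Source wires.** For each $s\in\{0,1\}^m$, wire $s$ starts in $\mathbf A$. For $h=1,\dots,m$ in turn, it passes through $\mathbf Y_h^{s_h},\mathbf X_h,\mathbf X'_h$. It then passes through $\mathbf U_1,\dots,\mathbf U_{\delta q}$.

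2. **Gates.** For each $p$ and $s$, cluster $\mathbf D_p$ has a variable $g_{p,s}$. Its parent is the variable of source wire $s$ in $\mathbf U_p$.

3. **Memory wires.** For each $j$, $t$ and $z\in\{0,1\}^L$, wire $(j,t,z)$ passes through $\mathbf V_{j,1},\dots,\mathbf V_{j,q+\tau}$.

4. **Return wires.** For each $z\in\{0,1\}^L$, wire $z$ passes through the $\delta\tau$ clusters $\mathbf R_{j,t}$ in a common order, and then through $\mathbf R'_1,\dots,\mathbf R'_L$.

5. **Taps.** For each $j,t,z$, cluster $\mathbf T_{j,t}$ has a variable $c_{j,t,z}$ with two parents. One is the variable of memory wire $(j,t,z)$ in $\mathbf V_{j,q+t}$. The other is the variable of return wire $z$ in $\mathbf R_{j,t}$.

6. **Readers.** For $\ell\in[L]$, cluster $\mathbf B_\ell$ has a variable $b_\ell$. Its parents are the variables in $\mathbf R'_\ell$ of the return wires $z$ with $z_\ell=1$.

7. **Data edges.** For each $p,s,j,t$, an edge goes from $g_{p,s}$ to the variable of memory wire $(j,t,\pi(p,s,j,t))$ in $\mathbf V_{j,\lceil p/\delta\rceil}$.

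The number of clusters used is

$$1+4m+3\delta q+3\delta\tau+2L\le1+12K\le k.$$

Each holds at most $\max\{2^m,\tau2^L\}\le w$ variables. The C-DAG does not depend on $\pi$. It is acyclic, because listing the clusters in the order of items 1–6, and along the wires within each item, gives a topological order.

Each $\mathbf D_p$ has $\delta+1$ neighbors. Each $\mathbf V_{j,h}$ with $h\le q$ has at most $\delta+2$. Every other cluster has at most three. So the DAG lies in $\mathcal G(k,w,d)$.

*Reading one bit.* Fix $p,s,j,t,\ell$, and put $z^*=\pi(p,s,j,t)$. Consider the query $(\mathbf A,\mathbf B_\ell\mid\mathbf S)$ with

$$\mathbf S=\{\mathbf Y_h^{1-s_h}:h\in[m]\}\ \cup\ \{\mathbf D_{p'}:p'\ne p\}\ \cup\ \{\mathbf T_{j,t}\}.$$

We claim that $\mathbf A$ and $\mathbf B_\ell$ are d-connected exactly when $z^*_\ell=1$.

Suppose $z^*_\ell=1$. Follow source wire $s$ to $\mathbf U_p$, pass through $g_{p,s}$ onto memory wire $(j,t,z^*)$, and continue to $c_{j,t,z^*}$. From there, step back onto return wire $z^*$ and continue to $b_\ell$. The only collider on this path is $c_{j,t,z^*}$, which is also its only variable in $\mathbf S$. The path is therefore active.

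For the converse, we first find the surviving data edges. None leaves $\mathbf D_{p'}$ for $p'\ne p$, because that cluster is in $\mathbf S$. None enters a memory wire $(j',t',z)$ with $(j',t')\ne(j,t)$. Indeed, the only descendant of that wire outside itself is $c_{j',t',z}$, which is not in the query. So every surviving data edge goes from some $g_{p,s'}$ to memory wire $(j,t,\pi(p,s',j,t))$. Also, no edge into $b_{\ell'}$ survives for $\ell'\ne\ell$.

Give source wire $s'$ and all its gate variables the label $\pi(p,s',j,t)$. Give each memory wire, tap variable and return wire its index $z$ as label. Every surviving edge, apart from those into $b_\ell$, now joins variables with equal labels.

Take a path of surviving edges from $\mathbf A$ to $b_\ell$. It cannot start on a wire $s'\ne s$, because that wire meets $\mathbf S$ before it branches, and the next edge does not survive. So it starts on wire $s$, which has label $z^*$. It must then enter $b_\ell$ from return wire $z^*$, which requires $z^*_\ell=1$. Fact 1 gives the claim.

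*Counting.* Since $\pi$ is arbitrary, these $\delta q\cdot2^m\cdot\delta\tau\cdot L$ queries are free. We have $\delta q\ge K/2\ge k/52$, $2^m>w/2$ and $\delta\ge d/26$. It follows that

$$\delta\tau=\Omega(\min\{dw,k\}),\qquad \frac w\tau\ge\max\Big\{2,\frac{w\delta}K\Big\}\ge\max\Big\{2,\frac{dw}{2k}\Big\}.$$

Hence $L=\Omega(\log(2+dw/k))$, proving the first assertion.

For the second, let every entry of $\pi$ be the all-ones word. If data edge $(p,s,j,t)$ is deleted, then in the corresponding query no surviving data edge leaves a gate variable of wire $s$. The answer becomes "separated" and stays so under further deletions. Every certificate therefore contains all $\delta q\cdot2^m\cdot\delta\tau$ data edges. $\square$

**Theorem 2.** *[**Optimal length.**]*

*Proof. Upper bound.* By (1), the C-DAG has at most $(ek/d)^{dk}$ possible skeletons. Given the skeleton, at most $k(d+1)w^2\le3kdw^2$ ordered pairs of variables can carry an edge. Therefore

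$$\log|\mathcal G(k,w,d)|\le kd\log(ek/d)+3kdw^2,\tag{2}$$

which settles the case $dw\le k$.

If $dw>k$, encode the skeleton with $k^2$ bits. A certificate from Theorem 1 uses at most $3k^2w$ of the eligible pairs. By (1) with $M=3kdw^2$, it can be specified with $3k^2w\log(edw/k)+1$ further bits.

*Lower bound.* If $dw>k$, then $w\ge2$, and Lemma 1 gives the bound. If $dw\le k$, Lemma 1 gives $\Omega(kdw^2)$ for $w\ge2$. It remains to prove $\Omega(kd\log(2k/d))$, which also covers $w=1$.

Use one variable per cluster. Let $a=\min\{d,\lfloor k/4\rfloor\}$ and $b=\lfloor k/(2a)\rfloor\ge2$. Form $a$ left blocks and $a$ right blocks, each with $b$ variables. Direct an arbitrary perfect matching from each left block to each right block. These DAGs have degree at most $a\le d$, and are pairwise inequivalent by Fact 3. Thus

$$\log N\ge a^2\log b!\ge\tfrac12a^2b\log b.$$

Finally, $a\ge d/8$, $ab\ge k/4$ and $\log b\ge\frac14\log(2k/d)$. $\square$

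**Corollaries 1 and 2.**

*Proof.* For large $k$, the condition $dw\le k$ implies $w\le2^{k/13}$. Corollary 1 then follows from Theorem 2, inequality (2) and $N\le|\mathcal G|$.

For Corollary 2, there are $2^{O(k\log k)}$ C-DAGs of degree at most three, and each has at most $3k$ triplets. By [1, Definitions 2, 5, 6 and Appendix C.1], each triplet carries:

- one of three arc types;
- a set of separation marks, each naming one cluster;
- connection marks, which name sets of neighbors of the middle cluster.

This allows at most $3\cdot2^k\cdot2^8$ annotations per triplet. So there are at most $2^{c_1k^2}$ such $\alpha$C-DAGs, for an absolute constant $c_1$. Each describes at most one class.

For fixed $c$ and large $k$, monotonicity and Theorem 2 give

$$N(k,w,3)\ge N(k,\lceil c\sqrt k\rceil,3)\ge2^{c_2c^2k^2},$$

where $c_2>0$ is absolute. Choose $c$ with $c_2c^2\ge c_1+1$. $\square$

Theorem 3 needs a second construction, since at saturation a constant fraction of all conditioning sets must be put to use.

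**Lemma 2.** *For all large $k$ and all $w>2^{k/13}$, $F(k,w,k)=\Omega(\min\{2^k,k^3w\})$.*

*Proof.* Choose $m\in\{\lfloor k/20\rfloor,\lfloor k/20\rfloor+1,\lfloor k/20\rfloor+2\}$ so that $t=(k-4-m)/3$ is an integer. For large $k$,

$$m\le t/2,\qquad 3t^2\le2^m,\qquad 7\cdot2^m\le w.$$

Reserve clusters $\mathbf A,\mathbf B,\mathbf H^-,\mathbf H^+$. Divide the others into groups 1, 2 and 3, with $t$ clusters each, and group 4, with $m$ clusters. All queries will have the form $(\mathbf A,\mathbf B\mid\mathbf S)$ with $\mathbf H^+\in\mathbf S$ and $\mathbf H^-\notin\mathbf S$. Such a query is specified by one binary word per group. Bit 1 means "conditioned" in groups 1, 3 and 4, and "not conditioned" in group 2.

*Contacts.* Every variable will be a source or a sink. The only variables used in $\mathbf A$ and $\mathbf B$ are a source $a$ and a sink $b$. Call a source *on* if it is outside $\mathbf S$. Call a sink *on* if it is in $\mathbf S$ or equals $b$. By Fact 1, $\mathbf A$ and $\mathbf B$ are d-connected exactly when a path of on variables joins $a$ to $b$.

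A *junction* is $a$ or a source in $\mathbf H^-$. A *contact* on a cluster $\mathbf C$ joins two junctions $x,x'$ in one of two ways:

$$x\to f\leftarrow x'\qquad\text{or}\qquad x\to h\leftarrow f\to h'\leftarrow x'.$$

Here $f\in\mathbf C$ and $h,h'\in\mathbf H^+$ are new variables. The first contact conducts exactly when $\mathbf C\in\mathbf S$, and the second exactly when $\mathbf C\notin\mathbf S$.

*A code.* At least $2^{t-1}$ words $c\in\{0,1\}^t$ have weight at least $t/2$. So some set $\mathcal C$ of at least $2^{t-1}/t$ such words has a common value of $\sum_i ic_i \bmod t$. For $i\in\operatorname{supp}c$, let $c-i$ be $c$ with bit $i$ cleared. For $c\in\mathcal C$, the word $c-i$ determines $i$ through its checksum, and therefore determines $c$.

*Modules.* Choose $\mathcal P\subseteq\mathcal C^3$ of size $\min\{|\mathcal C|^3,\lfloor w/(7\cdot2^m)\rfloor\}$. For each $\gamma=(c^1,c^2,c^3)\in\mathcal P$, fix distinct $e_1,\dots,e_m\in\operatorname{supp}c^3$ and an arbitrary table

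$$\pi_\gamma(i,j,s)\in\{0,1\}^m,\qquad i\in\operatorname{supp}c^1,\ j\in\operatorname{supp}c^2,\ s\in\{0,1\}^m.$$

Build the following module for $\gamma$. Different modules share only $a$ and $b$.

1. **Guard.** Three stages in series join $a$ to a junction $\rho$. Stage $r$ has parallel chains, one for each $i\in\operatorname{supp}c^r$. Chain $i$ has $t$ contacts and conducts exactly when the word of group $r$ is $c^r-i$.

2. **Tree.** A complete binary tree of contacts of depth $m$ is rooted at $\rho$. Below each junction at depth $h-1$, the two contacts test the two values of bit $h$ of group 4. The leaves are junctions $\lambda_s$ for $s\in\{0,1\}^m$.

3. **Table.** Add sinks $p_s\in\mathbf H^+$ and sources $u_{i,s}$ in cluster $i$ of group 1. Add sinks $v_{j,z}$, for $z\in\{0,1\}^m$, in cluster $j$ of group 2. Add sources $y_\ell$, for $\ell\in[m]$, in cluster $e_\ell$ of group 3. With $i,j,s$ ranging as above, the edges are
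$$\lambda_s\to p_s\leftarrow u_{i,s}\to v_{j,\pi_\gamma(i,j,s)},\qquad y_\ell\to b,\qquad y_\ell\to v_{j,z}\ \text{ whenever } z_\ell=1.$$

A module has at most $3t^2+2^{m+1}\le3\cdot2^m$ contacts, and uses at most $7\cdot2^m$ variables of any one cluster. So all modules fit. The partition is admissible, with topological order $\mathbf A$, $\mathbf H^-$, groups $1,3,2,4$, $\mathbf H^+$, $\mathbf B$.

*Reading one bit.* Given $\gamma,i,j,s,\ell$, take the query whose four words are $c^1-i$, $c^2-j$, $c^3-e_\ell$ and $s$. A simple path from $a$ to $b$ lies in one module. By the property of the code, only the guard of $\gamma$ conducts.

Within the tree of $\gamma$, the root is joined to $\lambda_s$. No two leaves are joined there, because sibling contacts never both conduct. The table variables that are on are all the $p_{s'}$, $u_{i,s'}$ and $v_{j,z}$, together with $y_\ell$.

Give the label $\pi_\gamma(i,j,s')$ to $p_{s'}$, to $u_{i,s'}$, and to the on variables joined to $\lambda_{s'}$ within the tree. Give the label $z$ to $v_{j,z}$. Along an on path from $a$ to $b$, the label is constant from $\rho$ until the path enters $y_\ell$. So it enters from $v_{j,z^*}$, where $z^*=\pi_\gamma(i,j,s)$, and this requires $z^*_\ell=1$.

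Conversely, if $z^*_\ell=1$, an on path runs from $a$ through $\rho,\lambda_s,p_s,u_{i,s},v_{j,z^*},y_\ell$ to $b$.

Each table bit is thus read by its own query. Since $m,t=\Theta(k)$ and $3t+m=k-4$, the number of free queries is at least

$$|\mathcal P|\,(t/2)^2\,2^m\,m=\Omega(\min\{2^k,k^3w\}).\qquad\square$$

**Theorem 3.** *[**Saturation.**]*

*Proof. Lower bound on $F$.* For bounded $k$, it suffices that $F\ge1$. Let $k$ be large.

For $w=1$, split the variables into sources and sinks, with arbitrary edges from the former to the latter. A source and a sink are marginally d-connected exactly when they are adjacent. This gives $\lfloor k^2/4\rfloor$ free queries.

For $2\le w\le2^{k/13}$, apply Lemma 1 with $d=k$. For larger $w$, apply Lemma 2 and the inequality $\min\{2^k,k^2w\log2w\}\le2\min\{2^k,k^3w\}$.

*Upper bounds.* The upper bound of Theorem 2 gives $F\le\log N=O(k^2w\log2w)$ for every $w$.

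For bounds independent of $w$, we follow [13]. Given $G$, take the Gaussian of Fact 2, with covariance $\Sigma$. For a set of clusters $\mathbf T$, put $h_G(\mathbf T)=\log\det\Sigma_{\mathbf T}$, with $h_G(\emptyset)=0$. By the formula for Gaussian conditional mutual information, $\mathbf S$ d-separates $\mathbf X$ and $\mathbf Y$ exactly when

$$h_G(\mathbf X\cup\mathbf S)+h_G(\mathbf Y\cup\mathbf S)-h_G(\mathbf X\cup\mathbf Y\cup\mathbf S)-h_G(\mathbf S)=0.$$

Each query is therefore a fixed linear functional on $\mathbb R^{2^k}$. The functionals of a free set are linearly independent, since any one can be nonzero while all the others vanish. Hence $F\le2^k$.

The class of $G$ is determined by the queries in which $\mathbf X$ and $\mathbf Y$ are single clusters. There are at most $k^22^k$ of these. Among those vanishing at $h_G$, choose a maximal linearly independent subset. It has at most $2^k$ members, and a query of this kind vanishes exactly when it lies in their span. By (1), $N\le(ek^2)^{2^k}$.

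The statements about $\log N$ now follow from $F\le\log N$, because $k^2w\log2w$ is $O(2^k)$ for $w\le2^k/k^3$ and $\Omega(2^k)$ for larger $w$. $\square$

**Theorem 4.** *[**Cluster-level tests.**]*

*Proof.* Let $r=\lfloor(k-1)/3\rfloor$. The C-DAG $D$ has clusters $\mathbf M_0,\dots,\mathbf M_r$ and $\mathbf Z_h,\mathbf P_h$ for $h\in[r]$, with edges

$$\mathbf M_{h-1}\to\mathbf Z_h\to\mathbf M_h,\qquad\mathbf Z_h\leftarrow\mathbf P_h\to\mathbf M_h.$$

It is acyclic and has degree at most three.

Let $G_*$ have a copy of $D-\mathbf M_r$ on the first variables of the clusters, and a copy of $D-\mathbf M_0$ on the second variables. For $s\in\{0,1\}^r$, obtain $G_s$ by adding a path $p_s$ from $\mathbf M_0$ to $\mathbf M_r$ on the third variables. Its $h$th segment is

$$\mathbf M_{h-1}\to\mathbf Z_h\to\mathbf M_h\ \text{ if }s_h=0,\qquad\mathbf M_{h-1}\to\mathbf Z_h\leftarrow\mathbf P_h\to\mathbf M_h\ \text{ if }s_h=1.$$

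The family consists of $G_*$ and all the $G_s$. Each member has C-DAG $D$ and variable-level degree at most three. PC therefore finds its variable-level Markov equivalence class with polynomially many tests [12]. That class determines the cluster-level class, proving part 2.

For part 1, we claim that any query $(\mathbf X,\mathbf Y\mid\mathbf S)$ answered differently by $G_s$ and $G_*$ satisfies

$$\{h:\mathbf Z_h\in\mathbf S\}=\{h:s_h=1\}.\tag{3}$$

The path $p_s$ is a separate component of $G_s$. So if the answers differ, some subpath of $p_s$ is active between $\mathbf X$ and $\mathbf Y$, while no path in $G_*$ is. The colliders of $p_s$ have no children. Hence the colliders of this subpath lie in $\mathbf S$, and its non-colliders lie outside $\mathbf S$.

A proper subpath misses $\mathbf M_0$ or $\mathbf M_r$. It would therefore have a copy in $G_*$ through the same clusters, and that copy would be active too. So the subpath is all of $p_s$. Its colliders lie in exactly the $\mathbf Z_h$ with $s_h=1$, and it passes through the other $\mathbf Z_h$ as a non-collider. This proves (3).

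Conversely, $\mathbf M_0$ and $\mathbf M_r$ are d-connected given $\{\mathbf Z_h:s_h=1\}$ in $G_s$, and in no other member. So the members are pairwise inequivalent.

Now take an algorithm that makes at most $T$ queries, fix its random bits, and run it on $G_*$. By (3), each query distinguishes at most one $G_s$ from $G_*$. For all but at most $T$ strings $s$, the run on $G_s$ is therefore identical to this run. Their common output is correct for at most one of them.

For uniformly random $s$, the success probability is thus at most $(T+1)/2^r$. Averaging over the random bits preserves this bound. Success probability $2/3$ requires $T\ge\frac23\,2^r-1$. $\square$
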